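\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\mldeg}{mldeg}
\DeclareMathOperator{\nvol}{nvol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\drop}{drop}

\title{\textbf{Scalings of the Reflexive Cube\\ Attain Every Possible ML Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
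We determine which maximum likelihood (ML) degrees occur among the scaled log-linear models of the cube $[-1,1]^d$. Generic scalings have ML degree $2^d d!$. Am\'endola and Oldekop showed that the standard scaling has ML degree $2^d$ and that certain scalings have ML degree one. We prove that, in every dimension $d$, each integer from $1$ to $2^d d!$ is the ML degree of a scaling by positive integers. The scalings come from linear systems, organized along a binary tree, whose ML degree drops add up. For the dual cross polytope we compute the ML degree of every scaling and show that the minimum is $2^d-\binom{d}{\lfloor d/2\rfloor+1}$.
\end{abstract}

\section{Introduction}

A lattice polytope, together with a positive weight on each of its lattice points, defines a discrete exponential family. The vector of weights is called a \emph{scaling}, and the Zariski closure of the family is a \emph{scaled toric variety}. Its \emph{maximum likelihood degree} \cite{CHKS} counts the complex critical points of the likelihood function for generic data. This number is at most the degree of the toric variety, and it is smaller exactly when the \emph{principal $A$-determinant} vanishes at the scaling \cite{ABB}. That criterion does not say which smaller values occur.

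Am\'endola and Oldekop \cite{AO} studied ML degrees of \emph{reflexive polytopes}. For the cube $C_d=[-1,1]^d$, of degree $2^d d!$, they proved that the standard scaling has ML degree $2^d$ \cite[Theorem 5.3]{AO}. They also gave a family of scalings of ML degree one \cite[Theorem 5.9]{AO}, extending the three-dimensional case in \cite{DDPS}. These scalings are products of scalings of segments, and such products only yield the values $1,2,4,\dots,2^d$. For the cross polytope they showed that the standard scaling has ML degree $2^d$, equal to the degree \cite[Theorem 5.13]{AO}.

The question whether \emph{every} positive integer up to the degree is an ML degree was raised in \cite{ABB} for Segre embeddings of $\PP^m\times\PP^n$. Clarke, Ho\c{s}ten, Kushnerchuk and Oldekop answered it affirmatively for $m\le3$ \cite[Theorem 1.4]{CHKO}. Ho\c{s}ten, Kurylenko, Neuhaus and Rieke did the same for $\PP^1\times\PP^1\times\PP^n$ \cite[Theorem 1.8]{HKNR}. In these families the degree is a polynomial in the dimension. For small polytopes, the question can be decided by computing the \emph{Euler stratification} of Telen and Wiesmann \cite{TW}.

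In this paper we settle the question for $C_d$ in all dimensions. We prove in Theorem \ref{thm:main} that each integer from $1$ to $2^d d!$ is the ML degree of a scaling of $C_d$. The scaling can be taken to have positive integer entries, so each value belongs to a statistical model. The cross polytope behaves differently. Theorem \ref{thm:cross} gives its ML degree for every scaling, and the smallest value is $2^d-\binom{d}{\lfloor d/2\rfloor+1}$.

The cube has only $3^d$ lattice points, so for large $d$ there are too few parameters to reach all values by successive degenerations that each lower the ML degree by one. We instead impose linear conditions whose drops have very different sizes, and we use them like the digits of a number. Conditions with disjoint base loci contribute additively, much as in Parusi\'nski's generalization of the Milnor number \cite{Par}. A binary tree keeps the base loci under control when many conditions are imposed together. The construction uses that the edges of $C_d$ have lattice length two, and it does not treat the unit cube $[0,1]^d$.

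Section \ref{sec:prelim} collects the facts about ML degrees and Euler characteristics that we need. In Section \ref{sec:drops} we prove additivity and compute the drops of two kinds of conditions, and in Section \ref{sec:trees} we combine these conditions. The theorem on cubes is proved in Section \ref{sec:cubes}. Cross polytopes are the subject of Section \ref{sec:cross}.

\section{Scaled Models and Euler Characteristics}\label{sec:prelim}

Let $P$ be a lattice polytope whose lattice points affinely generate $\ZZ^d$, and write $\TT^d=(\CC^*)^d$. A \emph{scaling} $c$ assigns a number $c_a\in\CC^*$ to each $a\in P\cap\ZZ^d$. It defines the scaled toric variety $V^c$, parametrized by the terms of
\[
f_c=\sum_{a\in P\cap\ZZ^d}c_a\theta^a .
\]
The \emph{ML degree} $\mldeg(V^c)$ is the number of solutions in $\TT^d\setminus V(f_c)$ of the score equations $\theta_i\,\partial_{\theta_i}f_c=b_if_c$, $1\le i\le d$, for generic $b$.

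For any Laurent polynomial $f$ in $n\ge1$ variables, put
\[
\mu(f)=(-1)^n\chi\bigl(\TT^n\setminus V(f)\bigr).
\]
In particular $\mu(0)=0$. We rely on two known theorems.

\begin{theorem}[{\cite[Theorem 1]{Huh}, see also \cite[Section 6.4]{TW}}]\label{thm:huh}
For every scaling $c$ of $P$ we have $\mldeg(V^c)=\mu(f_c)$.
\end{theorem}

\begin{theorem}[\cite{Kou}]\label{thm:kou}
Let $A\subset\ZZ^n$ be finite. A general Laurent polynomial $f$ with exponents in $A$ has $\mu(f)=\nvol(\conv A)$, where $\nvol$ is $n!$ times the $n$-dimensional volume.
\end{theorem}

The function $\mu$ is multiplicative on products of polynomials in disjoint sets of variables. If $J$ is a proper subset of the indices of the variables of $G$, then inclusion--exclusion gives
\begin{equation}\label{eq:punct}
\mu\Bigl(G\prod_{j\in J}(1+\theta_j)\Bigr)=\sum_{S\subseteq J}\mu\bigl(G|_{\theta_j=-1\text{ for }j\in S}\bigr).
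\end{equation}
Next, let $G$ be a polynomial in at least two variables and let $p\in\CC^*$. Write $\widetilde G$ for $G$ expressed in the coordinate $\theta_i-p$ instead of $\theta_i$. Comparing the two tori gives
\begin{equation}\label{eq:shift}
\mu(G)=\mu(\widetilde G)-\mu(G|_{\theta_i=p})+\mu(G|_{\theta_i=0}).
\end{equation}
We also use the integral $\int\phi\,d\chi=\sum_k k\,\chi(\phi^{-1}(k))$ of a constructible function $\phi$, which can be computed fiber by fiber along any morphism of complex varieties \cite{Viro}.

From now on we translate $C_d$ to $[0,2]^d$ and denote its degree by $D_d=2^dd!$.

\begin{definition}
A polynomial in $d$ variables is \emph{positive} if its set of exponents is $\{0,1,2\}^d$ and all its coefficients are positive rational numbers. We let $\cS_d$ be the set of values of $\mu$ on positive polynomials in $d$ variables.
\end{definition}

By Theorem \ref{thm:huh} and clearing denominators, $\cS_d$ is the set of ML degrees of the scalings of $C_d$ by positive integers.

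\section{Drops of Linear Systems}\label{sec:drops}

In this section and the next, fix $d\ge2$ and $0\le m\le d-2$. Put
\[
s=d-m,\qquad J=\{s,s+1,\dots,d-1\},\qquad
\rho_j=\begin{cases}1,&j\in J,\\2,&j\notin J.\end{cases}
\]
Thus $|J|=m$. We construct positive polynomials of the form $G\prod_{j\in J}(1+\theta_j)$, where $G$ has degree at most $\rho_j$ in $\theta_j$. We regard $G$ as a section of $\mathcal L=\mathcal O(\rho_1,\dots,\rho_d)$ on $X=(\PP^1)^d$. Setting $\theta_j=\infty$ means taking the coefficient of $\theta_j^{\rho_j}$.

For a nonzero linear subspace $W\subseteq H^0(X,\mathcal L)$, let $\mu(W)$ be the value of \eqref{eq:punct} at a general $G\in W$. By Theorem \ref{thm:kou}, the value for the full space is
\begin{equation}\label{eq:T}
T_m=2^s\sum_{n=s}^d\binom{m}{n-s}\,n!.
\end{equation}
Note that $T_0=D_d$. The \emph{drop} of $W$ is $\drop(W)=T_m-\mu(W)$. The \emph{base ideal} of $W$ is the ideal sheaf on $X$ generated by the local equations of its elements.

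\begin{lemma}\label{lem:add}
Let $W,W_1,\dots,W_t$ be nonzero subspaces of $H^0(X,\mathcal L)$. Suppose that the base ideals of $W_1,\dots,W_t$ have pairwise disjoint zero sets, and that their product is the base ideal of $W$. Then $\drop(W)=\sum_l\drop(W_l)$.
\end{lemma}

\begin{proof}
We express $\mu$ by logarithmic Chern classes, as in \cite{CHKS,Huh}. Let $\Gamma$ be the union of the toric boundary of $X$ and the divisors $\{\theta_j=-1\}$, $j\in J$. It has simple normal crossings. Let $Z_l$ be the base locus of $W_l$. By principalization \cite[Chapter 3]{Kol}, there is a morphism $\pi_l\colon Y_l\to X$ from a smooth projective variety with the following properties: it is an isomorphism over $X\setminus Z_l$, the base ideal pulls back to $\mathcal O(-E_l)$ for a divisor $E_l$, and $\Gamma_l=\pi_l^{-1}(\Gamma\cup Z_l)$ is a simple normal crossing divisor.

The divisor of a general $G\in W_l$ pulls back to $E_l+H_l$, where $H_l$ moves in a base point free system. By Bertini's theorem, $\Gamma_l+H_l$ has simple normal crossings. Its complement is isomorphic to $X\setminus(\Gamma\cup V(G))$. The logarithmic Poincar\'e--Hopf theorem gives
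\begin{equation}\label{eq:chern}
(-1)^d\mu(W_l)=\int_{Y_l}c\bigl(T_{Y_l}(-\log(\Gamma_l+H_l))\bigr)
=\int_{Y_l}\frac{c\bigl(T_{Y_l}(-\log\Gamma_l)\bigr)}{1+c_1\bigl(\pi_l^*\mathcal L(-E_l)\bigr)}.
\end{equation}
The same formula computes $T_m$ on $X$. It also computes $\mu(W)$ on the fiber product $Y$ of the $Y_l$ over $X$, since the $Z_l$ are disjoint.

Choose pairwise disjoint closed neighborhoods of the $Z_l$, and Hermitian metrics on $T_X(-\log\Gamma)$ and $\mathcal L$. Away from $Z_l$, the two bundles on the right of \eqref{eq:chern} are identified with these two bundles. Give them metrics that agree with the chosen ones outside the preimage of the $l$-th neighborhood. Computing with Chern forms, $\mu(W_l)-T_m$ is then a difference of two integrals over that neighborhood and its preimage. The metrics glue to metrics on $Y$, so $\mu(W)-T_m$ is the sum of these differences.
\end{proof}

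We apply the lemma to two kinds of linear conditions on $G$. The drop and the base ideal of a condition are those of the space of all sections satisfying it.

An \emph{edge} of $X$ in direction $i$ is a curve $\varepsilon$ on which each $\theta_j$, $j\ne i$, is fixed at $0$ or $\infty$. For $i\notin J$ and $p\in\CC^*$, the \emph{edge condition} is
\[
G|_\varepsilon\in\CC\cdot(\theta_i-p)^2.
\]
Its base ideal is generated by the ideal of $\varepsilon$ and $(\theta_i-p)^2$.

\begin{lemma}\label{lem:edge}
Every edge condition has drop one.
\end{lemma}

\begin{proof}
After inverting coordinates, $\varepsilon$ is given by $\theta_j=0$ for $j\ne i$. Multiples of these $\theta_j$ satisfy the condition, so only the term $S=\emptyset$ of \eqref{eq:punct} is affected. We evaluate it with \eqref{eq:shift} and Theorem \ref{thm:kou}. The polynomial $\widetilde G$ is general, except that the exponents $0$ and $e_i$ are missing. This cuts from its Newton polytope the simplex with vertices $0$, $2e_i$ and $e_j$ for $j\neq i$, of normalized volume two. The polynomial $G|_{\theta_i=p}$ lacks only its constant term, which removes normalized volume one. The polynomial $G|_{\theta_i=0}$ is general with no term missing. So the drop is $2-1=1$.
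\end{proof}

A \emph{word of level $i$} is an element $v\in\{0,\infty\}^{i-1}$. Let $1\le i\le s-1$, and let $A$ be a set of lattice points in the box $B_i=\prod_{j>i}[0,\rho_j]$. Write $\langle A\rangle$ for the span of the corresponding monomials in $\theta_{i+1},\dots,\theta_d$, and $\mathcal J_A$ for its base ideal, with $\mathcal J_\emptyset=0$. For $v$ of level $i$ and $p\in\CC^*$, the \emph{slice condition} is
\[
G(v,p,\theta_{i+1},\dots,\theta_d)\in\langle A\rangle .
\]
Its base ideal is the sum of $\mathcal J_A$ and the ideal of $\{(v,p)\}\times(\PP^1)^{d-i}$. Its drop is governed by the numbers
\begin{equation}\label{eq:ws}
w_i=2^{s-i}\sum_{n=s}^d\binom{m}{n-s}\binom{n-1}{i}(n-i)!,\qquad
\sigma_i=2^{s-i}\sum_{n=s}^d\binom{m}{n-s}\binom{n-2}{i-1}(n-i)!.
\end{equation}

\begin{lemma}\label{lem:slice}
The drop $\delta_i(A)$ of a slice condition does not depend on $v$ and $p$. Moreover:
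\begin{itemize}
\item[(i)] $\delta_i(\emptyset)=w_i$, and $\delta_i(A)=w_i-\sigma_i$ if $A$ is a single point.
\item[(ii)] If $A'$ arises from $A$ by adding a lattice point of $B_i$ at distance one from a point of $A$, then $\delta_i(A)-\delta_i(A')\le\sigma_i$. For $m=0$ this difference is at most $\frac{d-1}{i(d-i)}\,\sigma_i$.
\end{itemize}
\end{lemma}

\begin{proof}
After inverting coordinates, $v=0\cdots0$. We treat each term of \eqref{eq:punct} separately. Fix $S\subseteq J$, and put $n=d-|S|$ and $k=n-i\ge1$. Let $B$ and $\bar A$ be the images of $B_i$ and $A$ under forgetting the coordinates in $S$, so that $\nvol(B)=2^{s-i}k!$. The restriction of $G$ is a general polynomial with exponents in $[0,2]^i\times B$ subject to the slice condition for $\bar A$. With $\Delta_l=\conv(0,e_1,\dots,e_l)$, define
\[
K_l=\conv\bigl((\{0\}\times\bar A)\cup(\{e_1,\dots,e_l\}\times B)\bigr)\subseteq\Delta_l\times B .
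\]

Each of the three polynomials on the right of \eqref{eq:shift} is general for its set of exponents. The Newton polytope of the first is $[0,2]^i\times B$ with the corner $\Delta_i\times B$ replaced by $K_i$. That of the second is $[0,2]^{i-1}\times B$ with $\Delta_{i-1}\times B$ replaced by $K_{i-1}$. The third has no term missing. Since $\nvol(\Delta_l\times B)=\binom{k+l}{l}\nvol(B)$, the term $S$ contributes
\begin{equation}\label{eq:contr}
\binom{n-1}{i}\nvol(B)-\nvol(K_i)+\nvol(K_{i-1})
\end{equation}
to the drop. This does not involve $v$ or $p$.

If $A$ is empty, both $K_l$ have volume zero. If $A$ is a point, then $K_0$ has volume zero, and for $l\ge1$ the polytope $K_l$ is a pyramid of height one over a copy of $\Delta_{l-1}\times B$. Hence $\nvol(K_i)-\nvol(K_{i-1})=\binom{n-2}{i-1}\nvol(B)$. Summing over $S$ proves (i).

For (ii), the term \eqref{eq:contr} is unchanged unless $\bar A$ grows. In that case $K_i$, which is full-dimensional, is replaced by $\conv(K_i\cup\{q+e\})$. Here $q\in K_i$, and $e$ is a signed coordinate vector in a direction of $B$. The new region consists of the pyramids with apex $q+e$ over the facets of $K_i$ visible from $q+e$. If such a facet $\Phi$ has outer unit normal $\nu$, then the height of its pyramid is at most $\langle\nu,e\rangle$, so $\langle\nu,e\rangle>0$. Let $\pi$ be the projection along $e$. The pyramid has normalized volume at most $\nvol(\pi\Phi)$, and the sets $\pi\Phi$ have disjoint interiors. Therefore $\nvol(K_i)$ grows by at most
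\[
\nvol(\Delta_i\times\pi B)\le\binom{n-1}{i}\frac{\nvol(B)}{k}=\frac{n-1}{ik}\binom{n-2}{i-1}\nvol(B).
\]
As $\nvol(K_{i-1})$ does not decrease, this also bounds the decrease of \eqref{eq:contr}. Now sum over $S$ and use $n-1=i+k-1\le ik$.
\end{proof}

Let $a^*=(0,\dots,0,1)\in B_i$. Start with all lattice points of $B_i$ and delete them one at a time, in order of decreasing $\ell_1$-distance from $a^*$. We call the resulting sequence of sets the \emph{standard chain}. By Lemma \ref{lem:slice}, the drop along this chain runs from $0$ to $w_i$ with increments at most $\sigma_i$. Its last nonempty member is $\{a^*\}$, with drop $w_i-\sigma_i$.

\section{Scalings Arising from Binary Trees}\label{sec:trees}

Words form a binary tree, in which $v$ has the children $v0$ and $v\infty$. The root is the empty word $o$. Fix pairwise distinct negative rational numbers $p_v$, one for each word. To each word $v$ of level $i$, down to the leaves specified below, we attach a space $W^v$ of polynomials in $\theta_i,\dots,\theta_d$.

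If $m\ge1$, put $r=s-1$ and let the leaves be the words of level $d$. They correspond to the $2^{d-1}$ edges in direction $d$. Mark some of these edges. Let $W^v=\CC\cdot(\theta_d-p_v)^2$ if $v$ is marked. Otherwise let $W^v$ consist of all polynomials of degree at most two.

If $m=0$, put $r=d-2$ and let the leaves be the words of level $d-1$. A leaf $v$ corresponds to the surface $\{v\}\times(\PP^1)^2$, which contains four edges. Mark some of these $2^d$ edges. Let $W^v$ be spanned by
\[
g_v=(\theta_{d-1}-p_v)^2(\theta_d-p_v)^2,\qquad \theta_{d-1}\theta_d,
\]
and, for each unmarked edge of $v$, the monomial at the midpoint of the corresponding side of $[0,2]^2$.

In both cases, choose a set $A_v$ of lattice points of $B_i$ for each word $v$ of level $i\le r$. For $v$ of level $i$ that is not a leaf, define
\begin{equation}\label{eq:rec}
W^v=\begin{cases}
(\theta_i-p_v)W^{v0}\oplus\theta_i(\theta_i-p_v)W^{v\infty}\oplus\theta_i\langle A_v\rangle,& i\le r,\\
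W^{v0}\oplus\theta_iW^{v\infty},& i\in J.
\end{cases}
\end{equation}
By Lagrange interpolation, the first line is the space of all $G$ of degree at most two in $\theta_i$ whose values at $\theta_i=0,\infty,p_v$ lie in $W^{v0}$, $W^{v\infty}$, $\langle A_v\rangle$, respectively. We call $W=W^o$ a \emph{tree system}.

\begin{proposition}\label{prop:tree}
Every tree system $W$ satisfies $\mu(W)\in\cS_d$ and
\[
\drop(W)=\#\{\text{marked edges}\}+\sum_{i=1}^r\ \sum_{v\text{ of level }i}\delta_i(A_v).
\]
\end{proposition}

\begin{proof}
Attach to each word $v$ of level at most $r$ the slice condition for $(v,p_v,A_v)$. Attach to each leaf $v$ the edge conditions, with $p=p_v$, for its marked edges. At any base point of a condition attached to $v$, the first coordinate outside $\{0,\infty\}$ equals $p_v$. Different edges of one leaf give different base points. So the base loci of all these conditions are pairwise disjoint.

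Let $\cK^v$ be the base ideal of $W^v$ on the product of the remaining projective lines. We claim that $\cK^v$ is the product of the base ideals of the conditions attached to $v$ and its descendants, read in the remaining variables. We argue by induction from the leaves.

For a leaf with $m\ge1$ the claim is clear. For a leaf with $m=0$, the sections $g_v$ and $\theta_{d-1}\theta_d$ have four common zeros, one on each edge. At each of these points they generate the base ideal of the edge condition. The midpoint monomial of an edge is nonzero at the point on that edge, and it vanishes identically on the other three edges. So exactly the points on marked edges remain, with unchanged ideals.

Now let $v$ have level $i\le r$. The zero sets of $\cK^{v0}$ and $\cK^{v\infty}$ in $(\PP^1)^{d-i}$ are disjoint, again by looking at the first coordinate outside $\{0,\infty\}$. Thus $\cK^{v0}+\cK^{v\infty}=(1)$. Let $x_0,x_\infty,x_p$ be linear forms on the $i$-th line vanishing at $0,\infty,p_v$. By \eqref{eq:rec},
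\[
\cK^v=x_\infty x_p\,\cK^{v0}+x_0x_p\,\cK^{v\infty}+x_0x_\infty\,\mathcal J_{A_v}
=\begin{cases}
(x_0)+\cK^{v0}&\text{near }\theta_i=0,\\
(x_\infty)+\cK^{v\infty}&\text{near }\theta_i=\infty,\\
(x_p)+\mathcal J_{A_v}&\text{where }\theta_i\in\CC^*.
\end{cases}
\]
For $i\in J$ we have $\cK^v=x_\infty\cK^{v0}+x_0\cK^{v\infty}$. This has the same description near $0$ and $\infty$, and it is the unit ideal elsewhere. The claim follows. The case $v=o$, together with Lemmas \ref{lem:add} and \ref{lem:edge}, gives the formula for the drop.

Each $W^v$ contains a polynomial in which all monomials allowed by the degrees $\rho_j$ have positive coefficients. This is clear at the leaves because $p_v<0$. It passes to the parent by taking $(\theta_i-p_v)(G_0+\theta_iG_\infty)$ or $G_0+\theta_iG_\infty$. Since $W$ is defined over $\mathbb Q$, its elements with positive rational coefficients are Zariski dense in $W$. For a general such $G$, the polynomial $G\prod_{j\in J}(1+\theta_j)$ is positive and realizes $\mu(W)$.
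\end{proof}

\begin{remark}\label{rem:twist}
For $m=0$, the proof of the formula for the drop remains valid if $g_v$ is replaced by any biquadratic polynomial whose restriction to each edge is nonzero and has a double root at $p_v$ or at $-p_v$. Indeed, the numbers $|p_v|$ are pairwise distinct.
\end{remark}

\begin{example}[3-cube]
Let $d=3$ and $m=0$, so that $w_1=16$. Take $p_o=-1$ and $A_o=\emptyset$, and mark three edges of the leaf $0$. Proposition \ref{prop:tree} gives the ML degree $48-16-3=29$. To see this directly, write a general element as $F=(1+\theta_1)(G_0+\theta_1G_\infty)$. Then $\mu(F)=\mu(G_0G_\infty)+\mu(G_0-G_\infty)$. In $\TT^2$, the polynomials $G_0$, $G_\infty$ and $G_0-G_\infty$ define curves of genus one with $5$, $8$ and $8$ punctures, and the first two meet in $8$ points. The total is $5+8+8+8=29$.
\end{example}

The next lemma lets us choose the sets $A_v$ one level at a time.

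\begin{lemma}\label{lem:greedy}
Suppose that for each $1\le i\le r$ we have a finite sequence of choices of $(A_v)_{v\text{ of level }i}$, along which $\sum_v\delta_i(A_v)$ runs from $0$ to a number $L_i\ge0$. Let $R_r$ be the number of edges available for marking, and put $R_{i-1}=R_i+L_i$. Assume that for each $i$ the increments of the $i$-th sequence are at most $R_i$. Then every integer $0\le\delta<R_0$ is the drop of a tree system that uses one choice from each sequence and leaves any one prescribed edge unmarked.
\end{lemma}

\begin{proof}
Given $0\le\delta<R_{i-1}$, subtract the last term of the $i$-th sequence that is at most $\delta$. The remainder is less than $R_i$. This follows from the bound on the increments if the term is not the final one, and from $R_{i-1}-L_i=R_i$ otherwise. After doing this for $i=1,\dots,r$, the remainder is less than $R_r$. Mark that many edges, avoiding the prescribed one, and apply Proposition \ref{prop:tree}.
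\end{proof}

Outside a few small cases, the hypothesis will follow from this estimate.

\begin{lemma}\label{lem:ineq}
If $s\ge6$ and $1\le i\le s-2$, then $\sigma_i\le2^iw_{i+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ws}, the summands of index $n$ in $2^iw_{i+1}$ and $\sigma_i$ have ratio
\[
\frac{2^{i-1}(n-1)(n-i-1)}{i(i+1)(n-i)},
\]
which increases with $n$. We have $n\ge\max(6,i+2)$. For $i=1,2,3$ and $n=6$ the ratio is $2$, $5/4$ and $10/9$. For $i\ge4$ and $n=i+2$ it is $2^{i-2}/i\ge1$.
\end{proof}

\section{ML Degrees of Hypercubes}\label{sec:cubes}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and every integer $1\le N\le2^dd!$, there is a scaling $c$ of $C_d=[-1,1]^d$ by positive integers with $\mldeg(V^c)=N$.
\end{theorem}

No other value occurs, even for complex scalings. The ML degree is at most the degree \cite{ABB}, and it is at least the ML degree of any face \cite{AOW}, which for an edge of $C_d$ is one or two.

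The proof covers three ranges. Tree systems with $m=0$ give the upper half of all values. Adding a variable to those of dimension $d-1$ gives the values between $D_{d-1}$ and $4D_{d-1}$. Tree systems with $m\ge1$ fill the remaining gap. For the second step we need the upper half in a stronger form.

\begin{definition}
An integer $N$ is \emph{adjustable in dimension $d$} if there are a positive polynomial $g$, a nonzero polynomial $h$ with exponents in $\{0,1,2\}^d$ and nonnegative rational coefficients, and a rational number $\beta<0$ such that:
\begin{itemize}
\item[(i)] $\mu(h)=0$, and $g$ vanishes on $V(h)\cap\TT^d$;
\item[(ii)] $\mu(g+\lambda h)=N$ for all but finitely many $\lambda\in\CC$, and $\mu(g)=\mu(g+\beta h)=N-1$.
\end{itemize}
\end{definition}

An adjustable integer lies in $\cS_d$, as one sees by taking a general rational $\lambda>0$.

\begin{proposition}\label{prop:top}
For $d\ge1$, every integer $D_d/2<N\le D_d$ is adjustable in dimension $d$.
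\end{proposition}

\begin{proof}
For $d=1$ take $g=(1+\theta_1)^2$, $h=\theta_1$ and $\beta=-4$. Now let $d\ge2$ and $m=0$, so that
\[
w_i=\binom{d-1}{i}D_{d-i},\qquad \sigma_i=\binom{d-2}{i-1}D_{d-i}.
\]
We first find a suitable tree system with $\mu(W)=N$. At each level $i\le d-2$, let the sets $A_v$ run through the standard chain one after another. For $i\ge2$, however, stop the chain of the word $0\cdots0$ at $\{a^*\}$. The increments are at most $\sigma_i$, and
\[
L_1=w_1,\qquad L_i=2^{i-1}w_i-\sigma_i\quad(i\ge2),\qquad R_{d-2}=2^d.
\]
We check the hypothesis of Lemma \ref{lem:greedy}. For $d=2$ there is nothing to check. For $d\ge3$ we have $\sigma_{d-2}=8(d-2)\le R_{d-2}$, which settles $d=3$. For $d=4$ we also have $R_1=16+48-16=48=\sigma_1$. For $d\ge6$, Lemma \ref{lem:ineq} and descending induction give
\[
R_i=(R_{i+1}-\sigma_{i+1})+2^iw_{i+1}\ge\sigma_i\qquad(1\le i\le d-3).
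\]

For $d=5$ we have $(\sigma_1,\sigma_2,\sigma_3)=(384,144,24)$ and $(R_1,R_2,R_3)=(568,136,32)$, so level $2$ needs a different sequence. Here $w_2=288$, and a single point has drop $144$. Shrink $A_0$ and then $A_\infty$ to $\{a^*\}$, reaching $288$. Pass to the choice with $A_0$ full and $A_\infty$ empty, whose total is again $288$. Then shrink $A_0$ to $\{a^*\}$, reaching $432=L_2$. By Lemma \ref{lem:slice}(ii), the increments are at most $\frac23\cdot144=96\le R_2$.

For $d=2$ we have $R_0=4=D_2/2$, and for $d\ge3$ we have $R_0\ge w_1+\sigma_1=D_d/2$. Hence there is a tree system $W$ of drop $D_d-N$ in which the edge $\varepsilon=\{\theta_1=\dots=\theta_{d-1}=0\}$ is unmarked.

Put $h=(\theta_1-p_o)\theta_d$ if $d\ge3$ and $A_o=\emptyset$, and $h=\theta_d$ otherwise. Let $v=0\cdots0$ be the leaf containing $\varepsilon$. Then $\theta_d\in W^v$. The sets $A_u$ of the ancestors $u$ of $v$ contain $a^*$, except that $A_o$ may be empty. So the interpolation description of \eqref{eq:rec} shows that $h\in W$. If $A_o=\emptyset$, then every element of $W$ is divisible by $\theta_1-p_o$. In both cases $\TT^d\setminus V(h)$ has a factor $\CC^*$. Thus (i) holds for every $g\in W$.

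Let $W^+$ arise from $W$ by marking $\varepsilon$ as well. Let $W^-$ arise from $W^+$ by replacing $g_v$ with $g_v+4p_v^3\theta_d$. This moves the double root on $\varepsilon$ from $p_v$ to $-p_v$ and does not affect the other edges. By Proposition \ref{prop:tree} and Remark \ref{rem:twist}, $\mu(W^\pm)=N-1$.

By \eqref{eq:rec}, both $W^+$ and $W^-$ are hyperplanes in $W$. Neither contains $h$, because $h|_\varepsilon=\eta\theta_d$ with $\eta>0$. So for each $g\in W^+$ there is a unique $\beta$ with $g+\beta h\in W^-$, and $g\mapsto g+\beta h$ is an isomorphism $W^+\to W^-$. Since also $W=W^+\oplus\CC h$, a general $g\in W^+$ satisfies (ii). We may take $g$ positive. Writing $g|_\varepsilon=\tau(\theta_d-p_v)^2$, we find $\beta=4p_v\tau/\eta$, which is a negative rational number.
\end{proof}

\begin{lemma}\label{lem:mult}
If $N$ is adjustable in dimension $d$, then $\cS_{d+1}$ contains
\[
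2N-1,\quad 2N,\quad 4N-3,\quad 4N-2,\quad 4N-1,\quad 4N.
\]
\end{lemma}

\begin{proof}
Put $\phi(\lambda)=\mu(g+\lambda h)$ and $U=\TT^d\setminus V(h)$, so that $\chi(U)=0$. By (i), the set $\TT^d\setminus V(g+\lambda h)$ is the complement in $U$ of the fiber of $-g/h\colon U\to\CC$ over $\lambda$. This fiber therefore has Euler characteristic $(-1)^{d+1}\phi(\lambda)$, and
\begin{equation}\label{eq:zero}
\int_\CC\phi\,d\chi=0.
\end{equation}
For a polynomial $F$ in $\theta$ and one more variable $y$, we have $\mu(F)=-\int_{\CC^*}\mu(F(\,\cdot\,,y))\,d\chi$.

First take rational numbers $0\le\lambda_1<\lambda_2$ and the positive polynomial
\[
F=(1+y)\bigl((g+\lambda_1h)+y(g+\lambda_2h)\bigr).
\]
It vanishes at $y=-1$. The map $y\mapsto(\lambda_1+\lambda_2y)/(1+y)$ is a bijection from $\CC^*\setminus\{-1\}$ to $\CC\setminus\{\lambda_1,\lambda_2\}$. By \eqref{eq:zero}, $\mu(F)=\phi(\lambda_1)+\phi(\lambda_2)$. Taking $\lambda_2$ general, and $\lambda_1$ zero or general, gives $2N-1$ and $2N$.

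Next take rational numbers $\lambda_2<0\le\lambda_1$ and $0<\kappa<2$. Put $\gamma=(2-\kappa)(\lambda_1-\lambda_2)$ and consider the positive polynomial
\[
F=(1+\kappa y+y^2)(g+\lambda_1h)+\gamma yh .
\]
The map $y\mapsto z=y+y^{-1}$ from $\CC^*$ to $\CC$ is two-to-one, except over $z=\pm2$. For $z=-\kappa$, the polynomial $F(\,\cdot\,,y)$ is a multiple of $h$ and contributes zero. Otherwise it is a nonzero multiple of $g+\lambda(z)h$, where $\lambda(z)=\lambda_1+\gamma/(z+\kappa)$. This function is a bijection from $\CC\setminus\{-\kappa\}$ to $\CC\setminus\{\lambda_1\}$, and $\lambda(-2)=\lambda_2$. By \eqref{eq:zero},
\[
\mu(F)=2\phi(\lambda_1)+\phi(\lambda_2)+\phi(\lambda(2)).
\]
For general $\kappa$ the last term is $N$. Taking $\lambda_1$ zero or general, and $\lambda_2$ equal to $\beta$ or general, gives the other four values.
\end{proof}

\begin{example}[Square]
Take $g=(1+x)^2$ and $h=x$. The proof shows that
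\[
(1+y)\bigl((1+x)^2+y(1+3x+x^2)\bigr)\qquad\text{and}\qquad(1+y+y^2)(1+x)^2+4xy
\]
define scalings of $C_2$ with ML degrees three and five.
\end{example}

It remains to treat the middle range. For $s\ge3$, put $T_m'=T_m-w_1-2w_2$. Comparing summands in \eqref{eq:T} and \eqref{eq:ws} gives
\begin{equation}\label{eq:ends}
\begin{aligned}
T_m-w_1&=2^{s-1}\sum_{n=s}^d\binom{m}{n-s}\bigl(n!+(n-1)!\bigr)=T_{m+1},\\
T_m'&=2^{s-2}\sum_{n=s}^d\binom{m}{n-s}(n+4)(n-1)!.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:middle}
Suppose that $m=1$ and $d\ge5$, or that $m\ge2$, $d\ge10$ and $d>2^{m+1}$. Then $\cS_d$ contains every integer between $T_m'$ and $T_m$.
\end{proposition}

\begin{proof}
At each level $i\le s-1$, let the sets $A_v$ run through the whole standard chain one after another. Then $L_i=2^{i-1}w_i$ and $R_{s-1}=2^{d-1}$, so $R_0>w_1+2w_2$. By Lemma \ref{lem:greedy} and Proposition \ref{prop:tree}, it suffices to show that $\sigma_i\le R_i$ for all $i$.

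At the last level,
\[
\sigma_{s-1}=2\sum_{j=0}^m\binom mj\binom{s+j-2}{j}(j+1)!\le2(m+1)\sum_{j=0}^m\binom mj(d-2)^j=2(m+1)(d-1)^m .
\]
So we need $2(m+1)x^m\le2^x$ for $x=d-1$. Since $2^x/x^m$ increases for $x\ge2m$, it is enough to check the smallest permitted $x$. For $(m,x)=(1,4)$ and $(2,9)$ the inequality reads $16\le16$ and $486\le512$. For $m\ge3$ and $x=2^{m+1}$ we have $2(m+1)x^m\le x^{m+1}=2^{(m+1)^2}\le2^x$.

For $i\le s-2$ and $s\ge6$, Lemma \ref{lem:ineq} gives $\sigma_i\le2^iw_{i+1}\le R_i$. The only cases with $s<6$ are $m=1$ and $d\in\{5,6\}$. They are listed in Table \ref{tab:small}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c c c c}
$d$ & $(w_1,\dots,w_{s-1})$ & $(\sigma_1,\dots,\sigma_{s-1})$ & $(R_1,\dots,R_{s-1})$\\[0.3ex]
\hline\\[-2ex]
$5$ & $(912,168,18)$ & $(240,88,14)$ & $(424,88,16)$\\
$6$ & $(11136,2208,272,22)$ & $(2304,912,168,18)$ & $(5712,1296,208,32)$
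\end{tabular}
\caption{The two small cases with $m=1$, computed from \eqref{eq:ws}.}\label{tab:small}
\end{table}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction that $\cS_d\supseteq\{1,\dots,D_d\}$. For $d=1$ use $(1+\theta_1)^2$ and $1+\theta_1+\theta_1^2$. Let $d\ge2$. Multiplying by $(1+\theta_d)^2$ shows that $\cS_{d-1}\subseteq\cS_d$. Proposition \ref{prop:top} in dimension $d-1$ and Lemma \ref{lem:mult} provide all integers in $(D_{d-1},2D_{d-1}]$ and in $(2D_{d-1},4D_{d-1}]$. Proposition \ref{prop:top} in dimension $d$ provides those in $(D_d/2,D_d]$. Since $D_d/2=dD_{d-1}$, this finishes the proof for $d\le4$.

Let $d\ge5$. Put $M=1$ if $d\le9$, and otherwise define $M$ by $2^{M+1}<d\le2^{M+2}$. Proposition \ref{prop:middle} applies for $1\le m\le M$. By \eqref{eq:ends}, the interval $[T'_m,T_m]$ contains $T_{m+1}$. Hence $\cS_d$ contains all integers from $T_M'$ to $T_1=(d+1)D_{d-1}>D_d/2$. It remains to show that $T_M'\le4D_{d-1}$.

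Substituting $j=d-n$ in \eqref{eq:ends} gives
\[
\frac{T_M'}{4D_{d-1}}\le\frac{d+4}{2^{M+3}}\sum_{j=0}^M\binom Mj\frac{(d-1-j)!}{(d-1)!}
\le\frac{d+4}{2^{M+3}}\sum_{j=0}^M\frac1{j!}\Bigl(\frac M{d-1}\Bigr)^j .
\]
For $5\le d\le9$ the right side is $d(d+4)/(16(d-1))<1$. For $d\ge10$ we have $2^{M+3}\ge2d$ and $M/(d-1)\le M/2^{M+1}\le1/4$. So the right side is at most $\frac7{10}\exp(1/4)<1$.
\end{proof}

\section{ML Degrees of Cross Polytopes}\label{sec:cross}

The dual of $C_d$ is the cross polytope $\Diamond_d=\conv(\pm e_1,\dots,\pm e_d)$, of degree $2^d$. A scaling of $\Diamond_d$ corresponds to a Laurent polynomial
\[
f_c=c_0+\sum_{i=1}^d\bigl(c_i\theta_i+c_{-i}\theta_i^{-1}\bigr).
\]
The following theorem extends \cite[Theorem 5.13]{AO} from the standard scaling to all scalings. It shows that the analogue of Theorem \ref{thm:main} fails for $\Diamond_d$ when $d\ge2$.

\begin{theorem}\label{thm:cross}
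Let $c$ be a scaling of $\Diamond_d$, and choose $\alpha_i\in\CC$ with $\alpha_i^2=4c_ic_{-i}$. Then
\[
\mldeg(V^c)=2^d-\#\Bigl\{\xi\in\{\pm1\}^d \Bigm| \sum_{i=1}^d\xi_i\alpha_i=c_0\Bigr\}.
\]
The minimum over all scalings is $2^d-\binom{d}{\lfloor d/2\rfloor+1}$, and it is attained by a scaling by positive integers.
\end{theorem}

\begin{proof}
Let $Z$ be the number of sign vectors in the formula. It does not change if $c_0$ is replaced by $-c_0$. The map $\theta_i\mapsto z_i=c_i\theta_i+c_{-i}\theta_i^{-1}$ from $\CC^*$ to $\CC$ is two-to-one, except over $\pm\alpha_i$. With $H=\{z\in\CC^d\mid c_0+\sum_iz_i=0\}$, we obtain
\[
\chi(V(f_c))=\int_H\prod_{i=1}^d\bigl(2-\mathbf 1_{z_i=\alpha_i}-\mathbf 1_{z_i=-\alpha_i}\bigr)\,d\chi .
\]
Expand the product. Fixing $j<d$ coordinates cuts out an affine space in $H$, of Euler characteristic one. Therefore
\[
\chi(V(f_c))=2^d\sum_{j=0}^{d-1}(-1)^j\binom dj+(-1)^dZ=(-1)^d(Z-2^d),
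\]
and Theorem \ref{thm:huh} gives $\mldeg(V^c)=2^d-Z$.

To bound $Z$ we use Erd\H{o}s's antichain argument for the Littlewood--Offord problem \cite{Erd}. Applying a general $\mathbb R$-linear map $\CC\to\mathbb R$ does not decrease $Z$. After changing signs, we may thus assume that $c_0$ and all $\alpha_i$ are positive real numbers. For each solution $\xi$, the set $I=\{i\mid\xi_i=1\}$ satisfies $\sum_{i\in I}\alpha_i=\frac12\bigl(c_0+\sum_i\alpha_i\bigr)$. So none of these sets contains another, and any two of them intersect. By Milner's theorem \cite{Mil}, an intersecting antichain of subsets of a $d$-element set has at most $\binom d{\lfloor d/2\rfloor+1}$ members. This bound is attained when $c_i=c_{-i}=1$ for $1\le i\le d$, with $c_0=2$ for odd $d$ and $c_0=4$ for even $d$.
\end{proof}

\end{document}
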